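\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbb}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}

\begin{document}

\noindent
{\Large\bf Optimal rates for Gaussian convex hulls\\ with a prescribed limit}
\vspace{15pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X_1,X_2,\ldots$ be centered Gaussian vectors in a real separable Banach
space $\bbb$, and put
$$
W_n=\co\{X_1,\ldots,X_n\},\qquad b(n)=\sqrt{2\ln n}.
$$
For independent vectors with a common law, a theorem of Goodman \cite{Goodman}
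gives, almost surely,
\begin{equation}\label{good}
d_H\big(W_n,\;b(n){\cal E}\big)\to0,
\end{equation}
where ${\cal E}$ is the concentration ellipsoid of that law and $d_H$ is the
Hausdorff distance. This identifies the limit of $W_n/b(n)$, and it also gives a
rate, $o(1/b(n))$. Later work has dealt with both aspects:

- Davydov and Paulauskas showed that the limit is still an ellipsoid for weakly
dependent vectors whose laws coincide \cite{DP1} or converge weakly \cite{DP2}.

- For independent vectors with unrestricted laws, they obtained every symmetric
polytope as a limit \cite{DP2}. Davydov \cite{Dav26} recently extended this to
every convex compact set $V=-V$, by a sequence with bounded second moments. His
theorem gives no rate.

- Fresen \cite{Fr} approximated the hull of an i.i.d.\ log-concave sample in
$\bbr^d$ by a nonrandom body, with relative error $O(\ln\ln n/\ln n)$ with high
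probability. Rates in probability for maxima of dependent standard Gaussian
variables are studied in \cite{KGS}.

Here we ask how fast a given set $V$ can be approached, that is, how small
$$
\Delta_n=d_H\Big(\frac1{b(n)}W_n,\;V\Big)
$$
can be made by choosing the laws of the $X_k$.

Theorem \ref{main} answers this for independent vectors, up to absolute constants,
for every convex compact $V=-V\ne\{0\}$ in every separable Banach space. The best
almost sure rate is a sequence $\rho_n\to0$ defined through the approximation of
$V$ by polytopes. The upper bound contains the theorem of \cite{Dav26}. The lower
bound holds for all independent centered Gaussian sequences. Together they
characterize the sets that can replace ${\cal E}$ in (\ref{good}).

For a symmetric convex body in $\bbr^d$ the best rate is $\ln\ln n/\ln n$, and
Theorem \ref{finite} gives the exact constant. Theorem \ref{dep} drops
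independence. No centered Gaussian sequence can then improve on the order
$\ln\ln\ln n/\ln n$, and this order is attained, again with an exact constant,
under an approximation condition on $V$ that always holds in finite dimension.

As in \cite{DP2,Dav26}, our constructions use Gaussian vectors carried by lines.
The lower bounds use the known device of raising a nearly extreme Gaussian value
by mixing in an independent copy; see \cite{CDD,DEZ}. The comparison of a
geometric complexity with $\e\ln n$, which defines $\rho_n$, has a precedent in
the random Dvoretzky theorem for $\ell_\infty^n$ \cite{Sch,Tik}.

\section{The main results}

Throughout, $V\subset\bbb$ is convex and compact, $V=-V\neq\{0\}$, and
$R=\max_{x\in V}|x|$. Symmetry is necessary for a nonrandom limit, since $W_n$
and $-W_n$ have the same law. Gaussian vectors may be degenerate.

Let $U$ be the closed unit ball of $\bbb$, let $S^\star$ be the unit sphere of
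the dual space, and write $M_K(\theta)=\sup_{x\in K}\langle x,\theta\rangle$.
For convex compact $K$, the inclusion $K'\subset K+\e U$ is equivalent to
$M_{K'}\le M_K+\e$ on $S^\star$. The standard Gaussian tail
$\Psi(t)=\PP\{\xi>t\}$ satisfies
\begin{equation}\label{tail}
e^{t^2/2}\Psi(t)\ \mbox{ decreases to $0$ on }[0,\infty),\qquad
\ln\Psi(t)\sim-t^2/2\quad(t\to\infty).
\end{equation}
In particular $n\Psi(b(n))\to0$.

For $0\le r\le R$ and $\e>0$, let $N(r,\e)$ be the least cardinality of a set
$F\subset V$ such that
\begin{equation}\label{defN}
M_F(\theta)\ge M_V(\theta)-\e\quad\mbox{for all }\theta\in S^\star
\mbox{ with }M_V(\theta)\ge r .
\end{equation}
Thus $N(0,\e)$ is the least number of vertices of a polytope contained in $V$
and within distance $\e$ of it, and $1\le N(r,\e)\le N(0,\e)<\infty$. For
$0<\e\le R$ and $n\ge2$ put
$$
H(\e)=\sup_{0\le r\le R}\;r\ln\frac{R\,N(r,\e)}{\e},\qquad
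\rho_n=\inf\{\e\in(0,R]:\ H(\e)\le\e\ln n\}.
$$
The function $H$ is finite and nonincreasing, $H(R)=0$, and
$H(\e)\ge R\ln(R/\e)$. It follows that
\begin{equation}\label{reg}
0<\rho_n\downarrow0,\qquad \rho_n\ln n\uparrow\infty
\end{equation}
(monotonicity is meant in the wide sense). For the second relation, note that if
$n<n'$ and $\e$ is admissible in the definition of $\rho_{n'}$, then
$\min\{R,\e\ln n'/\ln n\}$ is admissible for $\rho_n$. Also
$2\rho_n\ln n\ge H(2\rho_n)\to\infty$.

\begin{teo}\label{main}
{\rm(a)} One can choose independent centered Gaussian vectors $X_k$ with
$\sup_k\E|X_k|^2<\infty$ so that, almost surely,
$$
\limsup_n\,\Delta_n/\rho_n\le2 .
$$
{\rm(b)} Let $\{X_k\}$ be any independent centered Gaussian vectors, and let
$\{\e_n\}$ be a nonincreasing sequence of positive numbers. If, with positive
probability, $\Delta_n\le\e_n$ for all large $n$, then
$$
\liminf_n\,\e_n/\rho_n\ge1/6 .
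$$
In particular, $\limsup_n\Delta_n/\rho_n\ge1/6$ almost surely.
\end{teo}

So, for nonincreasing $\e_n$, the almost sure rate $O(\e_n)$ is attained by some
independent sequence exactly when $\rho_n=O(\e_n)$. The same holds with $o$ in
place of $O$.
\vspace{5pt}

{\bf Proof of (a).}
We work with dyadic blocks. Put
$$
B_j=\{k:2^{j-1}<k\le2^j\},\qquad b_j=b(2^j),\qquad
C_j=b_j^{-1}\co\{X_k:k\in B_j\},
$$
and abbreviate $L=j\ln2$. In all our constructions the vectors are specified for
large $j$, and the finitely many earlier ones are zero. The first lemma, which is
deterministic, passes from blocks to the whole sequence.

\begin{lem}\label{glue}
Let $K_j$ be convex sets such that $b_jK_j$ increases from some index on, and
each $X_k$ belongs to $b_jK_j$ for all large $j$. Suppose that $e_j\to0$ and that,
for large $j$,
$$
C_j\subset K_j\subset V+e_jU,\qquad V\subset C_j+e_jU .
$$
Then $\Delta_n\le\max\{e_j,e_{j+1}\}+O(1/j)$ for $2^j\le n<2^{j+1}$.
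\end{lem}

Indeed, $b_jC_j\subset W_n\subset b_{j+1}K_{j+1}$ for large $j$, and
$b_{j+1}/b_j=1+O(1/j)$. The second lemma fills the blocks.

\begin{lem}\label{block}
Suppose that for each large $j$ we are given nonempty finite sets
$F_1,\ldots,F_p\subset2RU$ and an integer $m$, all depending on $j$, with
$$
p\le\ln^3L,\qquad m\ge2^{j/3},\qquad m\sum_i\#F_i<2^{j-1}.
$$
Then there are independent centered Gaussian vectors $X_k$ with bounded second
moments, each a scalar multiple of a point of one of these sets, such that almost
surely, for all large $j$,
\begin{equation}\label{sand}
\{0\}\cup\bigcup_i\alpha_iF_i\;\subset\;C_j\;\subset\;
\co\bigcup_i\big(F_i\cup(-F_i)\big).
\end{equation}
Here the numbers $\alpha_i\in(0,1)$ are nonrandom and, uniformly in $i$,
$$
1-\alpha_i\le(1+o(1))\frac{\ln(L\,\#F_i)}{2\ln m}.
$$
\end{lem}

{\it Proof of the lemma.}
Define $t_i,w_i,v_i>0$ by
$$
t_i=\ln(\#F_i\cdot L\ln^5L),\qquad m\Psi(w_i)=t_i,\qquad
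v_i^2=w_i^2+2t_i+2\ln t_i .
$$
For large $j$ we have $\ln L\le t_i\le2L$, so $w_i^2\sim2\ln m$ uniformly in $i$.
To each pair $(i,x)$ with $x\in F_i$ assign its own $m$ indices $k\in B_j$, and
for these put
$$
X_k=b_j\,\xi_k\,x/v_i,
$$
where the $\xi_k$ are independent standard Gaussian variables. At least one index
of $B_j$ remains, and for the remaining indices put $X_k=0$. The second moments
are bounded because $b_j^2/v_i^2\le3+o(1)$.

Fix $i$. By (\ref{tail}), the probability that $|\xi_k|>v_i$ for some index
assigned to $F_i$ is at most
$$
2m\,\#F_i\,\Psi(w_i)\,e^{-t_i-\ln t_i}=\frac{2}{L\ln^5L}.
$$
The probability that, for some $x\in F_i$, none of its $m$ variables exceeds
$w_i$ is at most
$$
\#F_i\,(1-\Psi(w_i))^m\le\#F_i\,e^{-t_i}=\frac1{L\ln^5L}.
$$
Summing over $i$ gives at most $3/(L\ln^2L)$, which is summable in $j$. By the
Borel--Cantelli lemma, (\ref{sand}) holds for large $j$ with $\alpha_i=w_i/v_i$.
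Finally, $1-\alpha_i\le(t_i+\ln t_i)/w_i^2$ and
$t_i+\ln t_i\sim\ln(L\,\#F_i)$.
\halmos

We sort the directions $\theta$ by the size of $M_V(\theta)$. Given
$\delta\in[1/L,R/2]$, put
\begin{equation}\label{grid}
\beta=1+1/\ln L,\qquad r_i=2\delta\beta^{\,i-1},\quad 1\le i\le p,
\end{equation}
where $p=O(\ln^2L)$ is the last index with $r_p\le R$. Let $G_i\subset V$ be a
set realizing $N(r_i,\delta)$. By the definition of $H$,
\begin{equation}\label{cost}
r_i\ln(L\,\#G_i)\le H(\delta)+R\max\{0,\ln(\delta L/R)\}.
\end{equation}

Now take $\delta=(1+1/j)\rho_{2^j}$, so that $H(\delta)\le\delta L$ and
$\delta L\to\infty$. Since $2\delta\ln\#G_i\le H(\delta)$, we have
$\#G_i\le2^{j/2}$. Hence Lemma \ref{block} applies with $F_i=G_i$ and
$m=\lfloor2^{j/2}/j\rfloor$. Here $2\ln m\sim L$, and (\ref{cost}) gives
$$
r_i(1-\alpha_i)\le(1+o(1))\delta .
$$
Suppose that (\ref{sand}) holds, and let $\theta\in S^\star$. If
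$M_V(\theta)<2\delta$, then $M_{C_j}(\theta)\ge0>M_V(\theta)-2\delta$. Otherwise
$r_i\le M_V(\theta)<\beta r_i$ for some $i$, and
$$
M_{C_j}(\theta)\ge\alpha_i(M_V(\theta)-\delta)
\ge M_V(\theta)-\delta-\beta r_i(1-\alpha_i)
\ge M_V(\theta)-(2+o(1))\delta .
$$
Also $C_j\subset V$, and each $X_k$ is a multiple of a point of $V$. Lemma
\ref{glue} with $K_j=V$ gives
$$
\Delta_n\le(2+o(1))\rho_{2^j}+O(1/j),\qquad 2^j\le n<2^{j+1}.
$$
By (\ref{reg}), $\rho_{2^j}\le(1+1/j)\rho_n$ and $1/j=o(\rho_n)$. This proves (a).
\vspace{5pt}

{\bf Proof of (b).}
A good approximation needs many sample points near the boundary of $V$, whereas
the expected number of points outside $V+\e U$ must stay bounded. The next lemma
compares the two counts.

\begin{lem}\label{low}
For $\eta,\kappa\in(0,1)$ there are constants $A$ and $n_*$, depending only on
$\eta$ and $\kappa$, with the following property. Let $n\ge n_*$ and
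$\e\ln n\ge R$, and let $X_k$ be independent centered Gaussian vectors for which
the event
$$
\Omega_0=\{\Delta_k\le\e\ \mbox{ for all }k\ge n\}
$$
has probability at least $\kappa$. Then, for $6\e\le r\le R$,
\begin{equation}\label{key}
r\ln\frac{R\,N(r,2\e)}{2\e}\le
4(1+\eta)^2\Big(\frac r{r-\e}\Big)^2\e\ln n+AR .
\end{equation}
\end{lem}

{\it Proof of the lemma.}
The dual unit ball is compact and metrizable in the weak$^*$ topology, and $M_K$
is continuous on it for every compact $K$. Choose a countable weak$^*$ dense
subset $\Theta$ of $\{\theta\in S^\star:M_V(\theta)\ge r\}$ and enumerate it.
For finite $F$ it is enough to check (\ref{defN}) on $\Theta$. Put
$$
\lambda=\frac{r+\e}{r-\e},\qquad a(\theta)=M_V(\theta)-\e .
$$
On $\Theta$ we have $a(\theta)>0$ and $M_V(\theta)+\e\le\lambda a(\theta)$. Also
$$
\lambda^2-1=\frac{4r\e}{(r-\e)^2}\le\frac{6\e}r .
$$

{\it Step 1: disjoint groups of vectors must each approximate $V$.}
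Let $n_0=0$, $n_1=n$ and $n_{i+1}=\lfloor n_i^{\lambda^2}\rfloor+1$ for $i\ge1$,
so that $b(n_{i+1})>\lambda b(n_i)$. Let $J\ge1$ be the last index with
$\ln n_J\le(1+\eta)\ln n$. For $1\le i\le J$,
$$
\ln n_{i+1}-\ln n_i\le12(\e/r)\ln n+1\le13(\e/r)\ln n .
$$
The sum of these increments exceeds $\eta\ln n$, and so
\begin{equation}\label{J}
J\ge\frac{\eta r}{13\e}.
\end{equation}
For $1\le i\le J$ and $k\in I_i=\{n_{i-1}+1,\ldots,n_i\}$ put $Y_k=X_k/b(n_i)$.
Say that $Y_k$ {\it reaches} $\theta\in\Theta$ if
$\langle Y_k,\theta\rangle\ge a(\theta)$.

On $\Omega_0$, every $\theta\in\Theta$ is reached within every group $I_i$. This
is immediate for $i=1$, and for $i\ge2$ it follows from
$$
M_{W_{n_{i-1}}}(\theta)\le b(n_{i-1})\lambda a(\theta)
<b(n_i)a(\theta)\le M_{W_{n_i}}(\theta).
$$
On $\Omega_0$ we also have $Y_k\in V+\e U$ for all $k\le n_J$. With
$\pi_k=\PP\{Y_k\notin V+\e U\}$, independence gives
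$\kappa\le\prod_k(1-\pi_k)$. Hence
\begin{equation}\label{out}
\sum_{k\le n_J}\pi_k\le\ln(1/\kappa).
\end{equation}

{\it Step 2: small variances can be ignored.}
Let $u=b(n_J)$, and let $\sigma_k(\theta)$ be the standard deviation of
$\langle Y_k,\theta\rangle$. Call $Y_k$ {\it active} if it reaches some
$\theta\in\Theta$ with $u\sigma_k(\theta)\ge a(\theta)$. This event depends on
$Y_k$ alone. Let $\Omega_1$ be the part of $\Omega_0$ on which, in some group,
some $\theta\in\Theta$ is reached by no active vector. We claim that
\begin{equation}\label{loo}
\PP(\Omega_1)\le n_J\Psi(u).
\end{equation}
For $k\in I_i$, let $\theta_k$ be the first element of $\Theta$ reached by no
active $Y_l$ with $l\in I_i\setminus\{k\}$. If there is no such element, let
$\theta_k$ be the first element of $\Theta$. Then $\theta_k$ is independent of
$Y_k$, so the event
\begin{equation}\label{loo2}
\langle Y_k,\theta_k\rangle\ge a(\theta_k)>u\sigma_k(\theta_k)
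\end{equation}
has probability at most $\Psi(u)$.

On $\Omega_1$, take a group whose active vectors miss some direction, and let
$\theta$ be the first direction they miss. By Step 1, some $Y_k$ of this group
reaches $\theta$. This $Y_k$ is not active. Therefore $\theta_k=\theta$ and
$u\sigma_k(\theta)<a(\theta)$, so (\ref{loo2}) holds. This proves (\ref{loo}).

Choose $n_*$ so that $t\Psi(b(t))\le\kappa/2$ for $t\ge n_*$. Then
$\PP(\Omega_0\setminus\Omega_1)\ge\kappa/2$. On this event, replace the active
vectors of a group by nearest points of $V$. The resulting set satisfies
(\ref{defN}) with $2\e$ in place of $\e$. So every group contains at least
$N(r,2\e)$ active vectors, and
\begin{equation}\label{act}
\sum_{k\le n_J}\PP\{Y_k\mbox{ is active}\}\ge\frac\kappa2\,J\,N(r,2\e).
\end{equation}

{\it Step 3: an active vector can be pushed outside.}
Let $Y_k'$ be an independent copy of $Y_k$. The vector
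$$
\widetilde Y_k=\lambda^{-1}\big(Y_k+\sqrt{\lambda^2-1}\;Y_k'\big)
$$
has the law of $Y_k$. Suppose that $Y_k$ is active, and let $\theta$ be the first
direction that shows this. Given $Y_k$, the inequality
$\langle Y_k',\theta\rangle>a(\theta)\sqrt{\lambda^2-1}$ has probability at least
$$
q=\Psi\big(u\sqrt{\lambda^2-1}\,\big).
$$
It implies
$\langle\widetilde Y_k,\theta\rangle>\lambda a(\theta)\ge M_V(\theta)+\e$. Thus
$\pi_k\ge q\,\PP\{Y_k\mbox{ is active}\}$. Together with (\ref{J}), (\ref{out})
and (\ref{act}), this gives
$$
\frac{r\,N(r,2\e)}{\e}\le\frac{26\ln(1/\kappa)}{\eta\,\kappa\,q}.
$$
By (\ref{tail}), $-\ln\Psi(t)\le(1+\eta)t^2/2+A_\eta$ for all $t\ge0$, with a
constant $A_\eta$. As $u^2/2\le(1+\eta)\ln n$, we obtain
$$
\ln\frac{r\,N(r,2\e)}{\e}\le(1+\eta)^2\frac{4r\e}{(r-\e)^2}\ln n+A',
$$
where $A'>0$ depends only on $\eta$ and $\kappa$. Multiplying by $r$ and adding
$r\ln(R/(2r))\le R$ yields (\ref{key}).
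\halmos

Assume now the hypothesis of (b), and suppose that $\e_n\le c\rho_n$ for
infinitely many $n$, where $0<c<1/6$. Since $\{\e_n\}$ is nonincreasing, there is
$\kappa\in(0,1)$ such that Lemma \ref{low} applies to all large $n$ of this kind,
with $\e=c\rho_n$ and $\eta=1/100$.

For $r\ge6\e$, the right side of (\ref{key}) is at most $6\e\ln n+AR$. For
$r<6\e$ we use the bound $N(r,2\e)\le n$, obtained by replacing the points
$X_k/b(n)$, $k\le n$, by nearest points of $V$ at any outcome in $\Omega_0$. The
left side of (\ref{key}) is then at most $6\e(\ln n+\ln\ln n)$. Hence, along
these $n$,
$$
H(2c\rho_n)\le(6c+o(1))\rho_n\ln n .
$$
Fix $c'\in(6c,1)$. For large $n$ of this kind we get
$H(c'\rho_n)\le c'\rho_n\ln n$, contrary to the definition of $\rho_n$. The last
assertion of (b) follows by taking $\e_n=c\rho_n$ with $c<1/6$.
\halmos

\begin{cor}
An independent centered Gaussian sequence with $d_H(W_n,b(n)V)\to0$ almost surely
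exists if and only if $\e H(\e)\to0$ as $\e\to0$.
\end{cor}

{\bf Proof.}
By Theorem \ref{main}, such a sequence exists if and only if
$\rho_n\sqrt{\ln n}\to0$. This means that, for each $c>0$, the inequality
$\e H(\e)\le c^2$ holds at $\e=c/\sqrt{\ln n}$ for all large $n$. The assertion
follows because $H$ is monotone and the ratio of two consecutive such points
tends to 1.
\halmos

In finite dimension the same lemmas give the exact constant.

\begin{teo}\label{finite}
Let $\bbb=\bbr^d$ with any norm, let $V$ have nonempty interior, and put
$D=\limsup_{\e\to0}H(\e)/\ln(1/\e)$. Every independent centered Gaussian sequence
satisfies
$$
\limsup_n\frac{\ln n}{\ln\ln n}\,\Delta_n\ge\frac D4\quad\mbox{almost surely},
$$
and equality holds almost surely for some such sequence with bounded second
moments. Moreover,
$$
\frac R4\le\frac D4\le\frac{(d+1)R}8 .
$$
The left value is taken by polytopes, and the right value by bodies with $C^2$
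boundary.
\end{teo}

{\bf Proof.}
We begin with $D$. From $1\le N(r,\e)\le N(0,\e)$ we get $D\ge R$, with equality
for polytopes. The theorem of Bronshtein and Ivanov \cite{BI} states that
$N(0,\e)=O(\e^{-(d-1)/2})$, whence $D\le(d+1)R/2$.

If $d\ge2$ and the boundary is $C^2$, each boundary point lies in a Euclidean
ball of a fixed radius $s>0$ contained in $V$. Hence $M_V=M_{V_0}+s\|\cdot\|_2$,
where $V_0$ is the convex set of centers of the balls of radius $s$ contained in
$V$. Suppose that one point $x\in V$ comes within $\e$ of $M_V$ in two directions
$\theta,\theta'\in S^\star$. Then
$$
s\big(\|\theta\|_2+\|\theta'\|_2-\|\theta+\theta'\|_2\big)
\le M_V(\theta)+M_V(\theta')-M_V(\theta+\theta')\le2\e ,
$$
so the angle between $\theta$ and $\theta'$ is $O(\sqrt\e)$. For $r<R$ the set
$\{M_V>r\}$ is open and nonempty in $S^\star$. Therefore
$N(r,\e)\ge c_r\e^{-(d-1)/2}$ with $c_r>0$, and $D=(d+1)R/2$.

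We turn to the lower bound. Let $r_*=\min_{S^\star}M_V>0$. Since
$N(r,\e)=N(r_*,\e)$ for $r\le r_*$, only $r\ge r_*$ matters in the definition of
$H$. Suppose that, with positive probability,
$\Delta_n\le\e_n=c\ln\ln n/\ln n$ for all large $n$. For every $\eta\in(0,1)$,
Lemma \ref{low} gives
$$
H(2\e_n)\le\big(4c(1+\eta)^2+o(1)\big)\ln\ln n .
$$
Since $H$ is monotone and $\ln(1/\e_n)\sim\ln(1/\e_{n+1})\sim\ln\ln n$, we
conclude that $D\le4c$.

For the upper bound we aim at a body slightly larger than $V$, so that the error
is shared between the inside and the outside. In block $j$ take $\delta=1/L$ in
(\ref{grid}), and put $\e=D\ln L/(4L)$. Let $Q\subset U$ be a $(1/\ln L)$-net of
$U$ with $O(\ln^dL)$ points. As $\#G_i=O(L^d)$, Lemma \ref{block} applies with
$$
F_i=G_i+\e Q,\qquad m=\lfloor2^j/L^{d+1}\rfloor .
$$
Now $\ln m\sim L$, and (\ref{cost}) gives
$$
r_i(1-\alpha_i)\le(1+o(1))\frac{H(1/L)+O(\ln\ln L)}{2L}\le(2+o(1))\e .
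$$
For large $j$, each $\theta\in S^\star$ satisfies $r_i\le M_V(\theta)<\beta r_i$
for some $i$, and then $r_i\ge r_*/2$. We have
$$
M_{F_i}(\theta)\ge y:=M_V(\theta)-\delta+\e(1-1/\ln L)
=M_V(\theta)+(1-o(1))\e ,
$$
and $y\le(1+o(1))r_i$. So (\ref{sand}) implies, uniformly in $\theta$,
$$
M_{C_j}(\theta)\ge\alpha_iy\ge M_V(\theta)-(1+o(1))\e .
$$
It also implies $C_j\subset K_j:=V+\e U$. The support function of $b_jK_j$ on
$S^\star$ is $\sqrt{2L}\,\big(M_V+D\ln L/(4L)\big)$. Because $M_V\ge r_*$, it
increases for large $L$ and tends to infinity, uniformly on $S^\star$. Lemma
\ref{glue} completes the proof.
\halmos

We now allow dependence. By a centered Gaussian sequence we mean one for which
$(X_1,\ldots,X_n)$ is a centered Gaussian vector in $\bbb^n$ for every $n$. The
space $\bbb$ is again arbitrary.

\begin{teo}\label{dep}
{\rm(a)} Every centered Gaussian sequence satisfies
$$
\limsup_n\frac{\ln n}{\ln\ln\ln n}\,\Delta_n\ge\frac R4\quad\mbox{almost surely}.
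$$
{\rm(b)} Let $0<\delta_n\downarrow0$ be such that
$\gamma=\limsup_n\ln N(0,\delta_n)/\ln n<1$. Then some centered Gaussian sequence
with bounded second moments satisfies, almost surely,
$$
\Delta_n\le\delta_n+\Big(\frac{R}{4(1-\gamma)}+o(1)\Big)\frac{\ln\ln\ln n}{\ln n}.
$$
In particular, equality in {\rm(a)} is attained whenever $\ln N(0,\e)=O(1/\e)$.
This includes every finite-dimensional $V$.
\end{teo}

{\bf Proof of (a).}
Choose $\theta\in S^\star$ with $M_V(\theta)=R$. Put
$Z(k)=\langle X_k,\theta\rangle/R$, and let $\sigma_k$ be its standard deviation.
Fix $0<c<1/4$ and a large integer $n_*$, and put $\e_n=c\ln\ln\ln n/\ln n$. Let
$$
{\cal A}=\Big\{z\in\bbr^\bbn:\ \Big|\frac1{b(n)}\max_{k\le n}z(k)-1\Big|\le\e_n
\ \mbox{ for all }n\ge n_*\Big\}.
$$
It suffices to show that $\PP\{Z\in{\cal A}\}=0$. For $j\ge j_0$ define
$$
n_j=2^{j!},\qquad a_j=b(n_j)(1-\e_{n_j}),\qquad
\lambda_j=\frac{1+\e_{n_j}}{1-\e_{n_j}},\qquad s_j=1-\lambda_j^{-2}.
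$$
Then $s_j\ln n_j\sim4c\ln j$ and $s_{j+1}/s_j\to0$. Take $j_0$ so large that, for
$j\ge j_0$, we have $n_j\ge n_*$, $0<\e_{n_j}<1$ and $s_{j+1}<s_j$. Put
$s_{j_0-1}=1$.

Let $Z_i$, $i\ge j_0$, be independent copies of the sequence $Z$, let
${\cal F}_j=\sigma(Z_i:i\le j)$, and set
$$
S_j=\sum_{i=j_0}^j\sqrt{s_{i-1}-s_i}\;Z_i .
$$
Almost surely, $S_j$ converges coordinatewise to a sequence $S$. Both $S$ and
$\lambda_jS_j$ have the law of $Z$, and $\lambda_jS_j\to S$ almost surely in
$\bbr^\bbn$. Approximating the indicator of ${\cal A}$ by bounded continuous
functions in $L^1$ of this common law, we get
\begin{equation}\label{cont}
\PP\{S\in{\cal A},\ \lambda_jS_j\notin{\cal A}\}\to0 .
\end{equation}

Let $E_j\in{\cal F}_j$ be the event that some $k\le n_j$ satisfies both
$\lambda_jS_j(k)\ge a_j$ and $b(n_j)\sigma_k\ge a_j$. On $E_j$, let $k_j$ be the
first such $k$. If $\lambda_jS_j\in{\cal A}$ and $E_j$ fails, then the level
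$a_j$ is reached by a coordinate $k\le n_j$ with $b(n_j)\sigma_k<a_j$. This has
probability at most $n_j\Psi(b(n_j))\to0$. With (\ref{cont}), we obtain
\begin{equation}\label{Ej}
\PP\big(\{S\in{\cal A}\}\setminus E_j\big)\to0 .
\end{equation}
Consider the events
$$
\Gamma_j=E_j\cap\{S_{j+1}(k_j)-S_j(k_j)>\lambda_js_ja_j\}\in{\cal F}_{j+1}.
$$
They satisfy $\PP(\Gamma_j\,|\,{\cal F}_j)\ge q_j{\bf 1}_{E_j}$, where
$$
q_j=\Psi\Big(\frac{b(n_j)\lambda_js_j}{\sqrt{s_j-s_{j+1}}}\Big)=j^{-4c+o(1)}.
$$
Thus $\sum q_j=\infty$. By (\ref{Ej}), the variables
$$
{\bf 1}_{\{S\in{\cal A}\}}\;
\frac{\sum_{j\le J}q_j(1-{\bf 1}_{E_j})}{\sum_{j\le J}q_j}
$$
tend to zero in $L^1$ as $J\to\infty$, and hence almost surely along a
subsequence. So $\sum q_j{\bf 1}_{E_j}=\infty$ almost surely on
$\{S\in{\cal A}\}$. By the conditional Borel--Cantelli lemma \cite[12.15]{W},
infinitely many $\Gamma_j$ occur almost surely on $\{S\in{\cal A}\}$.

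On $\Gamma_j$, however,
$$
S_{j+1}(k_j)>(\lambda_j^{-1}+\lambda_js_j)a_j=\lambda_ja_j=b(n_j)(1+\e_{n_j}).
$$
Since $S-S_{j+1}$ is symmetric and independent of ${\cal F}_{j+1}$, we have
$\PP(S\in{\cal A}\,|\,{\cal F}_{j+1})\le1/2$ on $\Gamma_j$. By martingale
convergence, these conditional probabilities tend to 1 almost surely on
$\{S\in{\cal A}\}$. Hence $\PP\{S\in{\cal A}\}=0$.
\vspace{5pt}

{\bf Proof of (b).}
We use one sequence $\{\xi_i\}$ of independent standard Gaussian variables for all
vertices and all blocks. For large $l$ put
$$
m_l=\lceil\exp\exp(l/\ln l)\rceil,\qquad T_l=\max_{i\le m_l}|\xi_i| .
$$
Note that $\ln m_{l+1}\sim\ln m_l$ and $\ln\ln\ln m_l\sim\ln l$. Define
$w_l,v_l>0$ by
$$
m_l\Psi(w_l)=\ln l,\qquad v_l^2=w_l^2+2\ln(l\ln^3l).
$$
Then $v_l^2\sim w_l^2\sim2\ln m_l$. As in Lemma \ref{block},
$$
\PP\{T_l\le w_l\}\le l^{-2},\qquad \PP\{T_l>v_l\}\le\frac2{l\ln^2l}.
$$
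Therefore $\tau_l=2T_l/(v_l+w_l)$ satisfies, almost surely for large $l$,
\begin{equation}\label{tau}
|\tau_l-1|\le\frac{v_l^2-w_l^2}{(v_l+w_l)^2}\sim\frac{\ln l}{4\ln m_l}.
\end{equation}

For block $j$ choose $F=-F\subset V$ with $\#F\le2N(0,\delta_{2^{j+1}})$ and
$V\subset\co F+\delta_{2^{j+1}}U$. Let $l$ be the last index with
$m_l\,\#F\le2^{j-1}$. Then
$$
(1-\gamma-o(1))L\le\ln m_l\le L,\qquad \ln l\sim\ln\ln L .
$$
Place in $B_j$ the vectors
$$
\frac{2b_j}{v_l+w_l}\,\xi_i\,x,\qquad i\le m_l,\quad x\in F,
$$
and fill the other places with zeros. This defines a centered Gaussian sequence
with bounded second moments, for which $C_j=\tau_l\co F$.

Fix $c>1/(4(1-\gamma))$. By (\ref{tau}), almost surely
$|\tau_l-1|\le c\ln\ln L/L$ for large $j$. Lemma \ref{glue} applies with
$$
K_j=\Big(1+\frac{c\ln\ln L}L\Big)V,\qquad
e_j=\delta_{2^{j+1}}+\frac{cR\ln\ln L}L .
$$
Since $c$ was arbitrary, the stated bound follows. If $\ln N(0,\e)=O(1/\e)$, take
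$\delta_n=\sqrt{\ln\ln\ln n}/\ln n$ for large $n$, which gives $\gamma=0$.
\halmos

{\bf Remark.}
In infinite dimension, independence can cost a power of $\ln n$. Let
$f_0,f_1,\ldots$ be the standard basis of $\ell_2$, let $0<a_k\downarrow0$, and put
$$
V=\Big\{x\in\ell_2:\ |x_0|\le1,\ \sum_{k\ge1}|x_k|/a_k\le1\Big\},\qquad
\nu(\e)=\#\{k\ge1:a_k>\e\}.
$$
Then
$$
\nu(3\e)\le N(1/2,\e)\le N(0,\e)\le4\nu(\e)+2 .
$$
For the upper bound use the points $\pm f_0$ and $\pm f_0\pm a_kf_k$ with
$a_k>\e$. For the lower bound, let $a_k>3\e$. A point $x\in V$ that comes within
$\e$ of $M_V$ in the direction $(f_0+f_k)/\sqrt2$ has $x_k>a_k/2$, and this is
possible for at most one $k$.

By choosing $a_k$ to decrease slowly, we can therefore make $\rho_n$ tend to zero
as slowly as we wish. So no single rate is valid for all sets $V$.

For $a_k=(\ln(k+1))^{-\alpha}$ with $\alpha>0$, we get
$H(\e)\asymp\e^{-1/\alpha}$. The best rate for independent vectors is then
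$(\ln n)^{-\alpha/(1+\alpha)}$. For arbitrary centered Gaussian sequences, Theorem
\ref{dep} and the elementary bound $N(0,2\Delta_n)\le n$ show that the best rate
is $(\ln n)^{-\alpha}$ if $\alpha<1$, and $\ln\ln\ln n/\ln n$ if $\alpha\ge1$.

{\bf Abstract}

Davydov showed that every symmetric convex compact subset $V$ of a separable
Banach space is the almost sure limit of the normalized convex hulls of some
independent centered Gaussian vectors. For each such $V\ne\{0\}$ we determine, up
to absolute constants, the best possible rate of this convergence, in terms of
the approximation of $V$ by polytopes. For symmetric convex bodies in $\bbr^d$
the rate is $\ln\ln n/\ln n$, and we find the exact constant. If dependence is
allowed, no centered Gaussian sequence improves on the rate
$R\ln\ln\ln n/(4\ln n)$, where $R$ is the radius of $V$. This rate is attained
when $V$ can be approximated within $\e$ by polytopes with $\exp O(1/\e)$
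vertices.

\end{document}
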